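# Interpolation, approximation and tracking via Neural ODEs with a memory kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-layer Residual Networks with one ReLU neuron per layer, in which earlier layers are weighted by a fixed scalar kernel $k$. Constant kernels give first-order Neural ODEs. Other choices give Momentum ResNets, higher-order models and fractional models.

In dimension $d\geq2$ and for any integrable kernel, we prove that interpolation of arbitrary data and uniform universal approximation hold if and only if $k$ is not constant. In dimension one, for kernels that keep their sign near the origin, they hold if and only if $k$ violates a maximum principle.

For $d\geq2$ and kernels that are analytic up to an integrable branch point at the origin, being nonconstant is also equivalent to uniform tracking of all continuous families of trajectories after an arbitrarily short preparation. For kernels that are analytic at the origin too, we determine when the preparation can be dropped. No bound is imposed on the weights.

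## 1 Introduction

### 1.1 Objectives

Ruiz-Balet, Affili and Zuazua [1] examined, for two architectures, what a continuous-layer Residual Network gains from memory. Here we ask which memories produce such a gain. We consider

$$x(t)=\xi+\int_0^t k(t-s)\,w(s)\,\sigma\big(\langle a(s),x(s)\rangle+b(s)\big)\,ds,\qquad 0\leq t\leq T, \tag{1.1}$$

where $\xi\in\mathbb R^d$ is the input, $\sigma$ is the ReLU, and $w(t),a(t)\in\mathbb R^d$, $b(t)\in\mathbb R$ are the controls. The real kernel $k\in L^1(0,T)$ is given and is not trained. The neuron sees only the current state. Writing $F$ for its output, the model includes the following cases.

| Kernel | Equation | Model |
|---|---|---|
| $1$ | $\dot x=F$ | first-order Neural ODE |
| $1-e^{-t}$ | $\ddot x+\dot x=F$, $\dot x(0)=0$ | Momentum ResNet |
| $e^{\lambda t}$ | $\dot x=F+\lambda(x-\xi)$ | injection of the input |
| $t^{r-1}/(r-1)!$ | $x^{(r)}=F$, starting at rest | higher order |
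| $t^{\alpha-1}/\Gamma(\alpha)$ | Caputo equation of order $\alpha$ | fractional |

We prove four characterizations, each valid for every $T>0$.

1. For $d\geq2$, the network interpolates all data, and approximates all continuous maps uniformly on compact sets, if and only if $k$ is not constant (Theorem 2.1).
2. For $d=1$ and $k$ of constant sign near $0$, the criterion is that the state can exceed its past maximum after the control is switched off (Theorem 2.3).
3. For $d\geq2$ and $k$ analytic up to an integrable branch point at $0$, the network tracks every continuous family of trajectories uniformly on $[\tau,T]$, for a given $0<\tau<T$, if and only if $k$ is not constant (Theorem 3.1).
4. For $d\geq2$ and $k\not\equiv0$ analytic on $[0,T]$, tracking from $\tau=0$ fails exactly when $k'=\lambda k+\mu$ with $\mu k(0)\neq0$ (Theorem 3.2).

### 1.2 Context and notation

For $d\geq2$, first-order Neural ODEs already approximate every map in $L^2$ [2, 3], so that property cannot detect memory. Their flows are homeomorphisms, however. They cannot send two inputs to one target, and they are not universal in the uniform norm. The usual remedy is to let the trainable field read and act on additional coordinates [4, 5]. In (1.1) it has no such access.

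A *force* is a map $F:[0,T]\times\mathbb R^d\to\mathbb R^d$, measurable in $t$, such that $|F(t,0)|\leq L$ and $F(t,\cdot)$ is $L$-Lipschitz for some constant $L$. We extend kernels by zero to negative times, write $(k*u)(t)=\int_0^tk(t-s)u(s)\,ds$, and denote by $\phi_t(\xi;F)$ the solution of

$$x=\xi+k*F(\cdot,x). \tag{1.2}$$

A *control* $\omega=(w,a,b)$ is piecewise constant with finitely many pieces, and $\phi_t(\xi;\omega)$ is the solution of (1.1). We consider three properties of the last layer.

- **(I) Interpolation.** For all distinct $\xi_1,\dots,\xi_n\in\mathbb R^d$ and all $y_1,\dots,y_n\in\mathbb R^d$, some control satisfies $\phi_T(\xi_i;\omega)=y_i$ for every $i$.
- **(U) Uniform approximation.** For every compact $\Omega\subset\mathbb R^d$, the maps $\phi_T(\cdot;\omega)$ are dense in $C(\Omega;\mathbb R^d)$.
- **(E) Exact representation.** Every Lipschitz map $\mathbb R^d\to\mathbb R^d$ equals $\phi_T(\cdot;F)$ for some force $F$.

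We say that (1.1) *tracks on* $[\tau,T]$ if, for every compact $\Omega$, every continuous $M:[\tau,T]\times\Omega\to\mathbb R^d$ and every $\epsilon>0$, some control satisfies

$$\sup_{\tau\leq t\leq T}\ \sup_{\xi\in\Omega}|\phi_t(\xi;\omega)-M(t,\xi)|<\epsilon .$$

When $\tau=0$, only targets with $M(0,\xi)=\xi$ are considered. For $\tau>0$ this is the universal tracking approximation of [1], with the origin of time shifted and $L^2(\Omega)$ replaced by the uniform norm.

### 1.3 Earlier models with memory

Momentum ResNets were introduced in [6], where it is observed that a freely chosen initial velocity can represent any map. For zero initial velocity and $d\geq2$, [1] proves (I), and proves $L^2$ approximation in a time that depends on the accuracy. It also proves tracking in $\sup_tL^2(\Omega)$ for a second model, whose neurons read $2d$ trainable memory states. Its authors ask whether the long time and the size of the memory are real restrictions. As a special case of our results, for $d\geq2$ the Momentum ResNet, with its $d$ hidden variables, performs both tasks uniformly and in any time.

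Universality is known when the trainable field reads the input [7] or delayed states [8, 9]. Kuehn and Kuntz [9] also prove obstructions for short delays under bounds on the field. Fractional networks were proposed, for instance, in [10]. For Caputo equations of order $\alpha<1$, Cong and Tuan [11] show that scalar trajectories never meet, while planar ones can. Theorems 2.1 and 2.3 turn this contrast into criteria for universality with general kernels. Techniques borrowed from other works are credited in Sections 2.1 and 3.3.

### 1.4 Organization of the paper

- Section 2 states the results on interpolation and approximation. Their proofs are in Appendix A.
- Section 3 states the results on tracking. Their proofs are in Appendix B.
- Section 4 discusses what remains open.

## 2 Interpolation and approximation

**Theorem 2.1.** *Let $d\geq2$, $T>0$ and $k\in L^1(0,T)$. Each of (I), (U) and (E) holds if and only if $k$ is not almost everywhere equal to a constant. In that case, the approximation in (U) can be made exact at any finite set of points of $\Omega$.*

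**Remark 2.2 (Other activation functions).** We only use that $\sigma$ is Lipschitz and that shallow networks are dense among continuous functions on compact sets. By [12], all our results hold for every Lipschitz activation that is not affine.

On the line, the order of the inputs is an additional obstacle. We say that $k$ *overshoots* if there are $0<t_0<t_1\leq T$ and $u\in L^\infty(0,T)$, vanishing after $t_0$, such that

$$(k*u)(t_1)>\max_{[0,t_0]}k*u .$$

The absence of overshoot is a version of the complete maximum principle of potential theory.

**Theorem 2.3.** *Let $d=1$, and let $k\in L^1(0,T)$ be nonnegative, or nonpositive, on some interval $(0,\delta)$. Each of (I), (U) and (E) holds if and only if $k$ overshoots. If it does not, every map $\phi_t(\cdot;F)$ is nondecreasing.*

**Remark 2.4 (Examples).** A short pulse shows that a continuous kernel overshoots if $|k(t)|>|k(0)|$ for some $t$. This covers the Momentum ResNet and $t^{\alpha-1}$ with $\alpha>1$. For $0<\alpha<1$, a classical Beta integral gives

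$$(p+v)^{\alpha-1}=\int_0^v(v-h)^{\alpha-1}\,\frac{\sin\pi\alpha}{\pi}\frac{p^\alpha}{h^\alpha(p+h)}\,dh\qquad(p,v>0).$$

The weight has mass one on $(0,\infty)$, so there is no overshoot. Fractional networks thus satisfy (U) exactly for $\alpha>1$ when $d=1$, and exactly for $\alpha\neq1$ when $d\geq2$.

### 2.1 Ideas of the proofs

While $\xi\mapsto x(t)$ is invertible, a force can act on each input separately. We use this period to store the target $f$ in the memory, along trajectories

$$x(t)=J(t)\xi+K(t)f(\xi),$$

with matrices $J,K$ such that $J^{-1}K$ is small. Afterwards we use only linear forces, and we arrange that $J(T)=0$ and $K(T)=I$.

Suppose the force is switched off at time $t_0$. The final state may then be unbounded in terms of the trajectory on $[0,t_0]$. This is the easy case, and it includes the Momentum ResNet. Otherwise the final state is an integral of that trajectory against a measure. If the support of this measure has three points and $d\geq2$, a path of invertible matrices can have any prescribed integral. This is the ampleness property used in convex integration [13]. Finally, we show that if there are never three points, then $k$ is an exponential, and we treat exponentials directly.

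## 3 Universal tracking

### 3.1 Tracking after a preparation time

Tracking is harder, since the target may force $\xi\mapsto x(t)$ to be non-injective at all times. Inputs that share a position receive the same force, yet they must follow unrelated trajectories.

We say that $k$ is *analytic up to an integrable branch point* if, for some complex neighbourhood $O$ of $[0,T]$, it extends holomorphically to $O\setminus(-\infty,0]$ and satisfies there

$$|k(\zeta)|\leq C|\zeta|^{-\beta}\quad\text{for some }0\leq\beta<1. \tag{3.1}$$

This class contains every kernel analytic on $[0,T]$, in particular all exponential polynomials. It also contains all finite linear combinations of kernels $t^{\alpha-1}e^{\lambda t}$ with $\alpha>0$.

**Theorem 3.1.** *Let $d\geq2$ and $0<\tau<T$, and let $k$ be analytic up to an integrable branch point. Then (1.1) tracks on $[\tau,T]$ if and only if $k$ is not constant. If $k$ does not extend analytically to the origin, one can take $w=0$ on $[\tau,T]$.*

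In the last case the whole family of trajectories is stored before time $\tau$ and then reproduced without control.

### 3.2 Tracking from the first layer

**Theorem 3.2.** *Let $d\geq2$, and let $k\not\equiv0$ be analytic on $[0,T]$. Then (1.1) fails to track on $[0,T]$ if and only if there are $\lambda,\mu\in\mathbb R$ such that*

$$k'=\lambda k+\mu\qquad\text{and}\qquad \mu\,k(0)\neq0. \tag{3.2}$$

**Remark 3.3 (The role of momentum).** When $k'=\lambda k+\mu$, equation (1.2) can be written with one auxiliary vector:

$$\dot x=k(0)F+\lambda x+p,\qquad \dot p=\mu F,\qquad p(0)=-\lambda\xi .$$

Among these models, exactly two families track without preparation. They are the Momentum ResNets with arbitrary damping ($k(0)=0\neq\mu$) and the injection of the input ($\mu=0\neq\lambda k(0)$). For the other nonconstant ones, such as $k=2-e^{-t}$, a preparation interval as in [1] is both necessary and sufficient.

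### 3.3 Ideas of the proofs

If $k$ is singular at $0$, the responses to controls supported in one interval are dense on every later interval. This phenomenon was found for the fractional Laplacian in [14] and for the Caputo derivative in [15]. We exploit it by letting the coordinates write into each other's memory.

If $k$ is analytic, there may be only finitely many hidden variables, and the neuron has to gain access to them. We use Lie saturation in the sense of Jurdjevic and Kupka [16], with the additional requirement that the visible state barely moves during each operation. Related computations describe the final-time maps of scalar output feedback systems [17] and of mechanical systems [18, 19].

The main point, Lemma B.3, is that for $d\geq2$ the visible state can still be displaced by an arbitrary function of a hidden variable. It then suffices to make that variable identify the input.

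## 4 Conclusion

For $d\geq2$, interpolation and uniform approximation are not special properties of momentum. Every nonconstant integrable kernel provides them. The shape of the kernel matters in dimension one, and for tracking from the first layer.

Our results are qualitative. We do not estimate the size of the weights or the number of switches. We also do not classify tracking for $d=1$, for singular kernels with $\tau=0$, or for general integrable kernels. In the last case some further hypothesis is needed, since $\phi_\tau$ is a homeomorphism whenever $k$ is constant on $(0,\tau)$.

## A Proofs: interpolation and approximation

We use Titchmarsh's convolution theorem [20] in the following form.

**(T)** *Suppose that $g\in L^1((0,h);\mathbb C)$ is not almost everywhere zero on any interval $(0,\delta)$. If $\nu$ is a finite measure on $[0,h)$ and $\nu*g=0$ on $(0,h)$, then $\nu=0$.*

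The statement for measures follows from the one for functions, applied to $\nu*1$.

### A.1 From forces to one neuron

Choose $\gamma\geq0$ with $L\int_0^T|k(t)|e^{-\gamma t}dt\leq\frac12$. The right-hand side of (1.2) is a contraction for the norm $\sup e^{-\gamma t}|x(t)|$. Hence (1.2) is well posed, and every continuous path $x$ satisfies

$$\sup_{[0,t]}|x-\phi_\cdot(\xi;F)|\leq 2e^{\gamma T}\sup_{[0,t]}|x-\xi-k*F(\cdot,x)|. \tag{A.1}$$

The next lemma adapts the usual fast switching argument; see, for example, [21].

**Lemma A.1.** *Let $F_y$ be forces with a common constant $L$, where $y$ ranges over a compact subset of a Euclidean space and $F_y(t,x)$ is continuous in $y$. For every compact $\Omega$ and $\epsilon>0$, there are controls $\omega_y$ such that*

$$|\phi_t(\xi;\omega_y)-\phi_t(\xi;F_y)|\leq\epsilon\quad\text{for all }t,\ y\text{ and }\xi\in\Omega,$$

*and $\phi_T(\xi;\omega_y)$ is continuous in $y$. If the forces vanish after some $t_0<\tau$, one can take $w=0$ on $[\tau,T]$.*

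*Proof.* Let $B$ be a ball containing the $1$-neighbourhood of all trajectories $\phi_t(\xi;F_y)$, $\xi\in\Omega$. Using a fine partition of unity, approximate $F_y$ uniformly on $B$ by $\sum_jF_y(t,x_j)\psi_j(x)$. Then approximate each $\psi_j$ by a shallow network. This gives

$$G_y(t,x)=\sum_{i=1}^nw_i(t,y)\,\sigma(\langle a_i,x\rangle+b_i),$$

with $w_i$ bounded and continuous in $y$. By (A.1) for $F_y$, applied up to the first exit from $B$, the trajectories of $G_y$ can be made $\epsilon/2$-close to those of $F_y$.

Split $[0,T]$ into $m$ equal cells, and each cell into $n$ equal pieces. On the $i$-th piece use only the $i$-th neuron, with weight $n$ times the mean of $w_i$ over the cell. These controls are bounded independently of $m$ and depend continuously on $y$. Their $i$-th coefficient $w_i^m$ satisfies

$$\int g\,(w_i^m-w_i)=\int(\Pi_mg-g)\,w_i ,$$

where $\Pi_mg$ equals, on each cell, the mean of $g$ over its $i$-th piece. The operators $\Pi_m$ have norm at most $n$ on $L^1$, and $\Pi_mg\to g$ for continuous $g$. They therefore converge to the identity uniformly on precompact subsets of $L^1$.

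The trajectories of $G_y$ are bounded and equicontinuous, so the functions

$$s\mapsto k(t-s)\,\sigma(\langle a_i,\phi_s(\xi;G_y)\rangle+b_i)$$

form such a subset. Thus these trajectories solve the switched equation up to a defect that tends uniformly to zero. Estimate (A.1) concludes the proof. The last assertion is clear from the construction. ∎

### A.2 Focusing kernels

We call $k$ *focusing* in dimension $d$ if, for every $\epsilon>0$, there are $t_0\in(0,T)$ and bounded measurable $d\times d$ matrix functions $U,W,A$ such that $J=I+k*U$ and $K=k*W$ satisfy:

- $J$ is invertible and $\|J^{-1}K\|<\epsilon$ on $[0,t_0]$;
- $U=AJ$ and $W=AK$ on $(t_0,T)$;
- $J(T)=0$ and $K(T)=I$.

**Lemma A.2.** *A focusing kernel has properties (E), (I) and (U). In (U), exact values can be imposed at finitely many points.*

*Proof.* Let $f$ be Lipschitz, and take $\epsilon\operatorname{Lip}f\leq\frac12$. The maps $X_t(\xi)=J(t)\xi+K(t)f(\xi)$ are uniformly bi-Lipschitz bijections of $\mathbb R^d$ for $t\leq t_0$. Define

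$$F(t,\cdot)=\big(U(t)\,\mathrm{id}+W(t)f\big)\circ X_t^{-1}\quad(t\leq t_0),\qquad F(t,x)=A(t)x\quad(t>t_0).$$

This is a force, $X_t(\xi)$ solves (1.2), and $X_T=f$. So (E) holds.

Now let $f\in C(\Omega;\mathbb R^d)$, let $\xi_1,\dots,\xi_n\in\Omega$ be distinct, and let $\delta>0$. Choose a Lipschitz map $f_0$ within $\delta$ of $f$ on $\Omega$. Choose Lipschitz functions $0\leq\psi_i\leq1$ with disjoint supports and $\psi_i(\xi_i)=1$. Apply the construction above, with the same $J$ and $K$, to all the maps

$$f_0+\sum_iy_i\psi_i,\qquad |y_i|\leq2\delta .$$

Then apply Lemma A.1 with accuracy $\delta$. We obtain $\phi_T(\xi_i;\omega_y)=f(\xi_i)+y_i+e_i(y)$, with $e_i$ continuous and $|e_i|\leq2\delta$. Brouwer's theorem gives a solution of $y=-e(y)$. The corresponding control is exact at the $\xi_i$ and has error at most $4\delta$ on $\Omega$. ∎

**Lemma A.3.** *Let $d\geq2$, and let $\mu$ be a finite signed measure on $[t_1,t_2]$ whose support contains three points of $(t_1,t_2]$. Let $\chi>0$ be smooth, $E\in\mathbb R^{d\times d}$ and $\epsilon>0$. There are a smooth path $\Psi$ of invertible matrices and a smooth scalar function $\varphi$ such that*

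$$\Psi(t_1)=\chi(t_1)I,\quad \varphi(t_1)=0,\quad \int\Psi\,d\mu=E,\quad \int\varphi\,d\mu=1,\quad \|\varphi\Psi^{-1}\|<\epsilon .$$

*If the three points are interior, one can also require $\Psi(t_2)=\chi(t_2)I$.*

*Proof.* Choose disjoint closed intervals $I_1,I_2,I_3\subset(t_1,t_2]$ and smooth functions $\varphi_i\geq0$, vanishing outside $I_i$, with $s_i=\int\varphi_i\,d\mu\in\{-1,1\}$.

Every nonconstant triple of signs is the sign pattern of three nonzero numbers with sum zero. Every triple of signs is the entrywise product of two nonconstant triples. Since $d\geq2$, there are therefore three invertible diagonal matrices with sum zero whose determinants have any prescribed signs. In particular, there are $B_i$ with $\det B_i>0$ and $\sum s_iB_i=0$.

Take a smooth path $R$ of invertible matrices with $R(t_1)=I$ and $R=B_i$ on $I_i$. If the points are interior, take the $I_i$ interior and $R(t_2)=I$. Set

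$$E'=E-\int\chi R\,d\mu,\qquad \Psi=\Big(\chi+\Gamma\sum_i\varphi_i\Big)R+s_1\varphi_1E',\qquad \varphi=s_2\varphi_2 .$$

The integrals have the required values. The path $\Psi$ is invertible when $\Gamma>\|B_1^{-1}E'\|$, and $\|\varphi\Psi^{-1}\|\leq\|B_2^{-1}\|/\Gamma$. Take $\Gamma$ large. ∎

### A.3 Proof of Theorem 2.1

If $k$ is constant, every $\phi_T$ is an orientation-preserving homeomorphism. Hence (I) and (E) fail. Such a map cannot be within distance less than $1$ of a linear reflection on the closed unit ball, because its degree at $0$ would be $-1$. So (U) fails as well.

Suppose now that $k$ is not constant. By Lemma A.2, it suffices to prove that $k$ is focusing. Call $t_0\in(0,T)$ *regular* if there is $C$ such that

$$|(k*u)(T)|\leq C\max_{[0,t_0]}|k*u|$$

for every bounded $u$ vanishing after $t_0$.

**1. Some time is not regular.** There is then such a $u$ for which $\eta=k*u$ is arbitrarily small on $[0,t_0]$ and $\eta(T)=1$. Take $J=(1-\eta)I$, $K=\eta I$ and $A=0$. This works for every $d\geq1$.

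This case includes every $k\not\equiv0$ with $h=\min\operatorname{supp}k>0$. Indeed, let $t_0=T-h$, and let $u$ be supported in $(\max\{0,t_0-h\},t_0)$. Then $k*u=0$ on $[0,t_0]$, while $(k*u)(T)\neq0$ for a suitable $u$.

From now on all times are regular, so (T) applies to $k$. By the Hahn–Banach and Riesz theorems, for each $t_0$ there is a finite signed measure $\mu_{t_0}$ on $(0,t_0]$ such that

$$(k*u)(T)=\int k*u\;d\mu_{t_0}\quad\text{whenever }u=0\text{ after }t_0. \tag{A.2}$$

**2. The support of some $\mu=\mu_{t_0}$ has three points in $(0,t_0]$.** The functions $k*u$ are dense in $\{y\in C([0,t_0]):y(0)=0\}$. Indeed, the reflection of an annihilating measure has zero convolution with $k$, so it vanishes by (T). Since $\mu\neq0$, a small correction makes the approximation preserve $\int y\,d\mu$.

Apply Lemma A.3 on $[0,t_0]$ with $\chi=1$ and $E=(\mu((0,t_0])-1)I$. Approximate $\Psi-I$ and $\varphi I$ entrywise in this way by $k*U$ and $k*W$, with $U=W=0$ after $t_0$. The first focusing condition is open, and the second holds with $A=0$. The third follows from (A.2).

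**3. In the remaining case, $k$ is an exponential.** For $0<p<T$, let $\nu_p$ be the image of $\mu_{T-p}$ under $t\mapsto T-p-t$. It consists of at most two atoms, and (A.2) becomes

$$k(p+\cdot)=\nu_p*k\quad\text{a.e. on }(0,T-p). \tag{A.3}$$

In particular, there are $\beta(p)\in\mathbb R$ and $h(p)>0$ such that

$$k(p+v)=\beta(p)k(v)\quad\text{for a.e. }v\in(0,h(p)). \tag{A.4}$$

We have $\beta(p)\neq0$ at every Lebesgue point where $k\neq0$. Hence, for some $h_0>0$, infinitely many $p$ satisfy $\beta(p)\neq0$ and $h(p)>h_0$. Comparing (A.4) at two such points at distance $\delta$ shows that $k(\cdot+\delta)$ is a multiple of $k$ on $(0,h_0-\delta)$. Here $\delta$ can be arbitrarily small. Passing to the limit in the difference quotients gives $k'=\lambda k$ in distributions on $(0,h_0)$, for some $\lambda$. So $k=ce^{\lambda t}$ there, with $c\neq0$.

The kernel $\tilde k=c^{-1}e^{-\lambda t}k$ also satisfies (A.3) and (A.4), with reweighted atoms. Let $(0,h_1)$ be the maximal interval on which $\tilde k=1$, and suppose that $h_1<T$. By (A.4), $\tilde k$ equals a constant $\gamma\neq1$ on some interval $(h_1,h_1+2p)\subset(0,T)$ with $2p\leq h_1$. For almost every $v\in(0,h_1+p)$ we then have

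$$\tilde k(p+v)=\tilde k(v)+(\gamma-1)\tilde k(v-h_1+p)-(\gamma-1)\tilde k(v-h_1).$$

By (T), the measure in (A.3) has atoms at $0$, $h_1-p$ and $h_1$, a contradiction. Thus $k=ce^{\lambda t}$ on $(0,T)$.

**4. Exponential kernels.** We may take $c=1$, and $\lambda\neq0$ by assumption. The equations for $J$ and $K$ are

$$\dot J=U+\lambda(J-I),\qquad \dot K=W+\lambda K .$$

On $[0,T/2]$, choose $U,W$ so that $J=I$ and $K=(\epsilon t/T)I$. Lemma A.3, applied to Lebesgue measure on $[T/2,T]$, gives an invertible path with

$$\Psi(T/2)=I,\qquad \Psi(T)=\tfrac\epsilon2I,\qquad \int_{T/2}^T\Psi=\lambda^{-1}I .$$

Put $\Phi=\Psi^{-1}$ and $A=\dot\Phi\Phi^{-1}-\lambda I$. With $U=AJ$ and $W=AK$, we obtain

$$J(t)=\Phi(t)\Big(I-\lambda\int_{T/2}^t\Psi\Big),\qquad K(t)=\tfrac\epsilon2\Phi(t).$$

Hence $J(T)=0$ and $K(T)=I$. ∎

### A.4 Proof of Theorem 2.3

**No overshoot.** The difference of two trajectories with ordered inputs solves $y=c+k*(qy)$, where $c>0$ and $q$ is bounded. Let $\tilde y$ solve $\tilde y=c+k*(q\tilde y^+)$.

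Suppose that $\tilde y$ has a negative minimum, first attained at $t_1$, and let $t_0$ be its last zero before $t_1$. Put $u=-q\tilde y^+\mathbf 1_{[0,t_0]}$. Then $k*u=c-\tilde y$ on $[0,t_1]$, so $k$ overshoots, a contradiction. Hence $\tilde y\geq0$, and $y=\tilde y$ by uniqueness. All flow maps are nondecreasing, so (I), (U) and (E) fail.

**Overshoot.** We show that $k$ is focusing. By Step 1 above and a change of sign, we may assume that $0\in\operatorname{supp}k$ and $k\geq0$ on $(0,\delta)$. After delaying and rescaling $u$, which vanishes after $t_0$, the function $\eta=k*u$ satisfies

$$\max_{[0,t_0]}\eta<1<\eta(T).$$

Choose $t_2\in(\max\{t_0,T-\delta\},T)$ with $\eta\geq1$ on $[t_2,T]$. For $g\in C([t_2,T])$, let $R_\Lambda g=y(T)$, where

$$y(t)=g(t)+\Lambda\int_{t_2}^tk(t-s)y(s)\,ds .$$

For $\Lambda>0$, the Neumann series shows that $R_\Lambda$ is a positive linear functional and that

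$$R_\Lambda\eta\geq R_\Lambda1\geq\Lambda\int_0^{T-t_2}k .$$

Put $c=R_\Lambda1/R_\Lambda\eta\in(0,1]$. Use $U=-cu$ and $W=u/R_\Lambda\eta$ up to $t_0$, and $A=\Lambda\mathbf 1_{[t_2,T]}$ afterwards. Then $J(T)=0$ and $K(T)=1$. On $[0,t_0]$ we have $J\geq1-\max_{[0,t_0]}\eta>0$, while $K\to0$ uniformly as $\Lambda\to\infty$. ∎

## B Proofs: tracking

Throughout this appendix $d\geq2$. By Lemma A.1, it suffices to track with forces. We repeatedly use that powers of linear forms span the polynomials.

### B.1 Singular kernels

Assume (3.1), and that $k$ does not extend analytically to $0$.

**Lemma B.1.** *If $0\leq t_1<t_2<t_3<T$, the functions $k*u$ with $u\in C_c((t_1,t_2))$ are dense in $C([t_3,T])$.*

*Proof.* By Fatou's theorem and (3.1), the jump $j(v)=k(-v+i0)-k(-v-i0)$ of the holomorphic extension exists for almost every small $v>0$ and is integrable. Suppose it vanished on some $(0,\delta)$. Morera's theorem and dominated convergence would extend $k$ to a punctured disc, and (3.1) would make the singularity removable. So (T) applies to $j$.

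Suppose a nonzero measure on $[t_3,T]$ annihilates the given functions. Mollify it with a narrow bump supported to the left of $0$. We obtain a smooth $\varphi\not\equiv0$, supported in $(t_2,T]$, such that

$$P(s)=\int k(t-s)\varphi(t)\,dt$$

vanishes on a subinterval of $(t_1,t_2)$. Let $t_*=\min\operatorname{supp}\varphi$. The function $P$ is holomorphic in a thin convex neighbourhood of $[0,t_*]$ with $[t_*,\infty)$ removed. This set is connected, so $P$ vanishes on it.

For real $s$ slightly larger than $t_*$, subtract the limits of $P$ from the two half-planes. Dominated convergence gives

$$\int_{t_*}^sj(s-t)\varphi(t)\,dt=0 .$$

By (T), $\varphi$ vanishes near $t_*$, a contradiction. ∎

*Proof of Theorem 3.1 for singular kernels.* Write $x=(x^{(1)},x')$, and fix disjoint closed intervals $I_1<I_2<I_3$ in $(0,\tau)$. Using Lemma B.1 and polynomial approximation, make the following choices in order.

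1. Choose a continuous scalar function $v(t,\xi)$, vanishing for $t\notin I_3$, such that $|\xi^{(1)}+k*v-M^{(1)}|<\epsilon$ on $[\tau,T]\times\Omega$.
2. Choose a finite sum $u(t,\xi)=\sum_i\rho_i(t)\big(\xi^{(1)}+\langle p_i,\xi'\rangle\big)^{m_i}$, where the $\rho_i$ are continuous, $\mathbb R^{d-1}$-valued, and have disjoint supports in $I_2$. We require $\xi'+k*u$ to be within $\epsilon$ of $(v,0,\dots,0)$ on $I_3\times\Omega$, and within $\epsilon$ of $M'$ on $[\tau,T]\times\Omega$. This is possible because these powers span the polynomials and Lemma B.1 applies to each subinterval of $I_2$.
3. Given $\delta>0$, choose a continuous $\mathbb R^{d-1}$-valued function $q$, supported in $I_1$, such that $|k*q-p_i|<\delta$ on $\operatorname{supp}\rho_i$ and $|k*q|<\delta$ on $[\tau,T]$.

Take

$$F^{(1)}=\langle q(t),x'\rangle+\mathbf 1_{I_3}(t)\,x^{(2)},\qquad F'=\sum_i\rho_i(t)\,(x^{(1)})^{m_i},$$

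with the powers truncated outside a large interval.

On $I_1$ we have $x'=\xi'$. Hence $x^{(1)}=\xi^{(1)}+\langle k*q,\xi'\rangle$ before $I_3$, and so $x'=\xi'+k*u+O(\delta)$ at all times. On $[\tau,T]$ it follows that

$$|x'-M'|\leq\epsilon+O(\delta),\qquad |x^{(1)}-M^{(1)}|\leq(1+\|k\|_{L^1})\epsilon+O(\delta).$$

The implied constants do not depend on $q$, so we may take $\delta$ small. The force vanishes after $I_3$. ∎

### B.2 Analytic kernels: the available directions

Let $k\not\equiv0$ be analytic on $[0,T]$, vanishing to order $r-1\geq0$ at the origin. Rescale it so that $k^{(r-1)}(0)=1$. Let $\ell$ solve

$$\ell+k^{(r)}+\ell*k^{(r)}=0 .$$

Its Neumann series converges on a convex complex neighbourhood of $[0,T]$, so $\ell$ is analytic. For a path $x$ starting at $\xi$, define

$$V_j[x]=\ell^{(j-1)}\xi-\ell^{(j)}*x,\qquad\text{so that}\qquad \dot V_j=V_{j+1}-\ell^{(j)}(0)\,x. \tag{B.1}$$

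If $x=\xi+k*u$, then $x^{(r)}=u+k^{(r)}*u$, and hence $u=x^{(r)}+\ell*x^{(r)}$. Integrating by parts, we find that solutions of (1.2) satisfy

$$x^{(r)}=F(t,x)+\sum_{j<r}c_jx^{(j)}+V_r[x],\qquad c_j=-\ell^{(r-1-j)}(0).$$

We introduce a state $z$, made of blocks $z_j\in\mathbb R^d$, and a signal $V$:

- for $r\geq2$, let $z=(x,\dot x,\dots,x^{(r-1)})$ and $V=V_r[x]$;
- for $r=1$, let $z=(x,V_1[x])$ and $V=V_2[x]$.

Write $g\,\partial_j$ for the vector field whose block $j$ is $g$ and whose other blocks vanish. In both cases $z_0=x$, and

$$\dot z=D(z,V)+F(t,z_0)\,\partial_{r-1} \tag{B.2}$$

with $D$ linear.

For now we regard $V$ as an arbitrary signal. A *move* is a force on an interval $[0,h]$. An *$R$-datum* consists of an initial state with $|z(0)|\leq R$ and an $R$-Lipschitz signal with $|V|\leq R$. Fields $Y(z,V)$ are smooth, and their flows and brackets are taken with $V$ fixed.

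Let $\mathcal C$ be the set of pairs $(\theta,Y)$, with $\theta\geq0$, that have the following property. For all $R,\epsilon>0$ and all sufficiently small $s>0$, there is a move such that, for every $R$-datum,

$$|h-\theta s|\leq\epsilon s,\qquad |z(h)-z(0)-sY(z(0),V(0))|\leq\epsilon s,\qquad \sup_{[0,h]}|z_0-z_0(0)|\leq\epsilon. \tag{B.3}$$

Set $\mathcal L=\{Y:(0,\pm Y)\in\mathcal C\}$.

The zero force shows that $(1,D)\in\mathcal C$. Every *kick* $g(z_0)\partial_{r-1}$ lies in $\mathcal L$: cut off $g$ outside a large ball and apply $g/s$ for time $s^2$.

**Lemma B.2.**

*(a) $\mathcal C$ is a convex cone, closed under locally uniform convergence.*

*(b) Let $Y\in\mathcal L$, and suppose its flow exists up to time $\lambda$ whenever $|z(0)|,|V|\leq R$. Then $e^{\lambda Y}$, with $V=V(0)$, is realized on $R$-data by moves of arbitrarily small duration and error. During these moves, $z_0$ stays arbitrarily close to block $0$ of the integral curve.*

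*(c) $\mathcal L$ is a Lie algebra.*

*(d) For a diffeomorphism $\Psi$, put $\Psi^*D=\Psi'(z)^{-1}D(\Psi(z),V)$. Let $Z_m$ be finite convex combinations of fields $(e^Y)^*D$, where each $Y\in\mathcal L$ is complete, is independent of $V$, and has block $0$ bounded by $\delta_m$. If $\delta_m\to0$ and $Z_m\to Z$ locally uniformly, then $(1,Z)\in\mathcal C$.*

*Proof.* (a) Closedness and positive scaling follow from the definition. For sums, concatenate two moves. The first changes $(z,V)$ by $O(s)$, so the additional error in the second is $O(s^2)$.

(b) Concatenate $m$ moves with $s=\lambda/m$, using a radius that bounds a neighbourhood of the integral curves. Their total duration is at most $\epsilon\lambda$, so $V$ changes by $O(\epsilon)$. The endpoints form an Euler scheme with error $O(\epsilon s+s^2)$ per step. The discrete Gronwall inequality and the last condition in (B.3) give the claim.

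(c) Realize the four flows of a commutator, each for time $\sqrt s$, with error and duration at most $s^2$. The displacement is $s$ times the bracket, up to $O(s^{3/2})$, and $z_0$ moves by $O(\sqrt s)$.

(d) Realize $e^Y$ with error and duration at most $s^2$, apply the zero force for time $s$, and realize $e^{-Y}$ in the same way. The duration is $s+O(s^2)$ and the displacement is $s\,(e^Y)^*D+O(s^2)$. Meanwhile $z_0$ moves by at most $2\delta_m+O(s)$. Concatenate these moves according to the convex weights. The excursions do not accumulate, since each move ends within $O(s)$ of its starting point. Choose first $m$ large and then $s$ small. ∎

### B.3 Reading the hidden variables

Define the *readable variables* by $\Theta=z_1$ if $r\geq2$, and by $\Theta=(z_0,z_1,V)$ if $r=1$.

**Lemma B.3.** *For every smooth $\mathbb R^d$-valued function $G$, the field $G(\Theta)\,\partial_0$ belongs to $\mathcal L$.*

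By closedness, it suffices to treat polynomials.

*Proof for $r\geq2$.* Put $z_r=V$. Consider matrices $P$ with indices $0,\dots,r$ and zero last row. For $E\in\mathbb R^{d\times d}$, identify $P\otimes E$ with the linear field $\sum_{i,j}P_{ij}Ez_j\,\partial_i$. Brackets of these fields are matrix commutators, up to sign.

We have $D=N\otimes I$, where $N_{j,j+1}=1$ and $N$ vanishes above its superdiagonal. Let $\mathsf e_0,\dots,\mathsf e_r$ be the standard basis and $Q=\mathsf e_{r-1}\mathsf e_0^T$. Every field $Q\otimes E$ is a kick. Define the vector space

$$\mathcal A=\{P:\ P\otimes E\in\mathcal L\text{ for every traceless }E\}.$$

The traceless matrices are spanned by their commutators, and also by the matrices $qp^T$ with $p,q$ orthonormal.

**1. Three rules.** Let $P,P'\in\mathcal A$.

*(R1) If row $0$ and column $r$ of $P$ vanish, then $[N,P]\in\mathcal A$.* Indeed, take $E=qp^T$, so that $E^2=0$, and apply Lemma B.2(d) to $Y=\lambda P\otimes E$. We obtain

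$$(1,\ D+\lambda[N,P]\otimes E)\in\mathcal C .$$

Divide by $|\lambda|$ and let $\lambda\to\pm\infty$.

*(R2) The matrix $P\circ P'=PP'+P'P$ belongs to $\mathcal A$.* This follows from

$$[P\otimes E,P'\otimes E']+[P'\otimes E,P\otimes E']=(P\circ P')\otimes[E,E'] .$$

Consequently $\mathcal A$ contains the positive powers of its elements. It is also invariant under $\operatorname{ad}_{[P,P']}$, because

$$[[P,P'],P'']=P\circ(P'\circ P'')-P'\circ(P\circ P'').$$

*(R3) The matrix $PQ$ belongs to $\mathcal A$.* Indeed, $[P\otimes qp^T,Q\otimes pp^T]=PQ\otimes qp^T$.

**2. A substitute for the drift.** For $i\leq r-2$, the matrix $\operatorname{ad}_N^iQ$ is strictly lower triangular. By (R1),

$$H=\operatorname{ad}_N^{r-1}Q=\sum_{j=0}^{r-1}(-1)^j\binom{r-1}{j}N^{r-1-j}QN^j\in\mathcal A .$$

This matrix is lower triangular, with $H_{jj}=(-1)^j\binom{r-1}{j}$ and $H_{rr}=0$. Choose a polynomial $\psi$ equal to $1$ on the negative diagonal entries and to $0$ on the others. In particular $\psi(0)=0$, so $P=\psi(H)\in\mathcal A$.

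Row $0$ and column $r$ of $P$ vanish, so $[N,P]\in\mathcal A$. By (R2), $\mathcal A$ is invariant under $\operatorname{ad}_S$, where $S=[[N,P],P]$. The matrix $S$ vanishes above its superdiagonal, and

$$S_{j,j+1}=(P_{j+1,j+1}-P_{jj})^2=1\qquad(0\leq j\leq r-2).$$

**3. Linear fields.** By (R3), $\mathcal A$ contains

$$(\operatorname{ad}_S^mQ)\,Q=\sum_{l=0}^m(-1)^l\binom ml(S^l)_{0,r-1}\,S^{m-l}Q .$$

The entry $(S^l)_{0,r-1}$ equals $0$ for $l<r-1$ and $1$ for $l=r-1$. Taking $m=r-1+i$ and arguing by induction on $i$, we get $S^iQ\in\mathcal A$ for all $i\geq0$. The identity

$$S^iQS^{j+1}=S^{i+1}QS^j-[S,S^iQS^j]$$

then gives $S^iQS^j\in\mathcal A$ for all $i,j\geq0$.

By triangularity, the vectors $S^i\mathsf e_{r-1}$ with $i<r$ span the same space as $\mathsf e_0,\dots,\mathsf e_{r-1}$. The rows $\mathsf e_0^TS^j$ with $j<r$ span its transpose. Hence $\mathsf e_i\mathsf e_j^T\in\mathcal A$ for $i,j<r$, and so

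$$\langle p,z_j\rangle\,q\,\partial_i\in\mathcal L\qquad(i,j<r,\ \ p\perp q). \tag{B.4}$$

**4. Polynomial fields.** Let $p,q$ be orthonormal. Bracketing the kick $\langle q,z_0\rangle^nq\,\partial_{r-1}$ with $\langle p,z_1\rangle q\,\partial_0$ a total of $n$ times gives a nonzero multiple of $\langle p,z_1\rangle^nq\,\partial_{r-1}$. A bracket with $\langle q,z_{r-1}\rangle p\,\partial_0$ then gives $\langle p,z_1\rangle^np\,\partial_0$. A further bracket with $\langle p,z_0\rangle q\,\partial_0$ gives $\langle p,z_1\rangle^nq\,\partial_0$.

All these fields lie in $\mathcal L$ by (B.4). The last two families span the polynomial fields $G(z_1)\partial_0$. ∎

*Proof for $r=1$.* Here

$$D=(c_0z_0+z_1)\,\partial_0+(V-\ell'(0)z_0)\,\partial_1 .$$

Let $\varrho(z)=\langle p,z_0\rangle+\langle p',z_1\rangle$, and let $\langle p,q\rangle=1$. For $1\leq j\leq m$, put

$$\zeta=m\varrho(z)+\frac{2\pi j}m,\qquad Y_{m,j}=\frac{\sin\zeta}{m}\;q\,\partial_0 .$$

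Along this field $\dot\zeta=\sin\zeta$. Let $\gamma$ be the time-one map of that scalar equation, and put $\hat q=(q,0)$. Then $\Psi=e^{Y_{m,j}}$ satisfies

$$\Psi(z)=z+\frac{\gamma(\zeta)-\zeta}{m}\,\hat q,\qquad \Psi'(z)^{-1}=I+\Big(\frac1{\gamma'(\zeta)}-1\Big)\hat q\,\varrho .$$

The periodic function $\gamma'$ is positive and nonconstant, with mean one. By Jensen's inequality, the mean $\kappa$ of $1/\gamma'-1$ is positive. Average over $j$ and let $m\to\infty$. Provided the $Y_{m,j}$ belong to $\mathcal L$, Lemma B.2(d) gives

$$\big(1,\ D+\kappa\,\varrho(D)\,q\,\partial_0\big)\in\mathcal C. \tag{B.5}$$

First take $p'=0$, so that the $Y_{m,j}$ are kicks. Replace $q$ by $q+\lambda q_1$, with $q_1\perp p$ a unit vector. Divide by $|\lambda|$, let $\lambda\to\pm\infty$, and subtract a kick. This gives $\langle p,z_1\rangle q_1\partial_0\in\mathcal L$. Let $e$ be the first basis vector of $\mathbb R^d$. A bracket with $\langle q_1,z_0\rangle e\,\partial_0$ gives $\langle p,z_1\rangle e\,\partial_0\in\mathcal L$.

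Bracketing this field $n$ times with a kick $g(z_0)\partial_0$ multiplies the kick by $\langle p,z_1\rangle^n$ and differentiates $g$ a total of $n$ times along $e$. We obtain all polynomial fields $G(z_0,z_1)\partial_0$, and hence all smooth ones.

Now (B.5) is available for every $p'$. Take $p=q=e$, replace $p'$ by $\lambda p'$, and pass to the limit as before. We get $\langle p',V\rangle e\,\partial_0\in\mathcal L$. Repeating the bracket argument with $(\langle p,z_1\rangle+\langle p',V\rangle)e\,\partial_0$, for arbitrary $p$ and $p'$, gives all polynomial fields $G(z_0,z_1,V)\partial_0$. ∎

### B.4 Following a reference family

Let $\bar x$ be smooth on $[0,T]\times\mathbb R^d$, with $\bar x(0,\xi)=\xi$. Let $\bar V$ be the signal that it generates through (B.1). Put $\bar z_0=\bar x$, and let the other blocks of $\bar z$ solve their equations in (B.2) with $F=0$. The initial value is

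$$\bar z(0)=(\xi,\ell(0)\xi)\quad(r=1),\qquad \bar z(0)=(\xi,0,\dots,0,\Lambda\xi)\quad(r\geq2),$$

where $\Lambda\geq0$ is arbitrary. Let $\Theta_t(\xi)$ be the resulting readable variables, and let $B\supset\Omega$ be a closed ball.

**Lemma B.4.** *Suppose that, for each $t\in[0,T]$, either $\Theta_t$ is an injective immersion on $B$, or $\partial_t\bar x$ vanishes identically at all times near $t$. Then $\bar x$ is a uniform limit on $[0,T]\times\Omega$ of solutions of (1.2).*

*Proof.* The set of times at which $\Theta_t$ embeds $B$ is relatively open. Over this set, $(t,\xi)\mapsto(t,\Theta_t(\xi))$ is a proper embedding. Extend $\partial_t\bar x$ from its image and cut off in time. This gives a smooth $G$ with

$$G(t,\Theta_t(\xi))=\partial_t\bar x(t,\xi)\quad\text{on }[0,T]\times B .$$

Let $Y_t$ be the field $D$ with block $0$ replaced by $G(t,\Theta)$. Block $0$ of $D$ is a function of $\Theta$, so $(1,Y_t)\in\mathcal C$ by Lemma B.3. Moreover, $\dot{\bar z}=Y_t(\bar z,\bar V)$.

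Choose $R\geq\sup|\bar z|+1$ so large that, by (B.1), $|V|,|\dot V|\leq R$ for as long as $|x|$ has not exceeded $\sup|\bar x|+3$. The suprema are over $[0,T]\times\Omega$. Given a small $\epsilon$, compactness of the family $Y_t$ provides a single $s\leq\epsilon$ for which each $Y_t$ has a move satisfying (B.3). Constants $C$ below do not depend on $\epsilon$ or $s$.

If $r\geq2$, first realize the time-one flow of the kick $\Lambda z_0\partial_{r-1}$ by Lemma B.2(b), with error $\epsilon$ and duration $t_0\leq\epsilon$. If $r=1$, put $t_0=0$. At each time $t_j$, apply the move for $Y_{t_j}$, and let $t_{j+1}$ be its final time. Stop at $T$, truncating the last move if necessary.

Set $e_j=\max_{i\leq j}|z(t_i)-\bar z(t_i)|$, so that $e_0\leq C\epsilon$. While $e_j\leq1$, the last condition in (B.3) gives

$$|x-\bar x|\leq e_j+C\epsilon\quad\text{up to time }\min\{t_{j+1},T\}.$$

To justify using (B.3), freeze the actual signal at the first time when $|x|$ reaches $\sup|\bar x|+3$. The frozen signal is part of an $R$-datum, and the solution is unchanged up to that time. The displayed bound then shows that this time is not reached.

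It follows that $|V-\bar V|\leq C(e_j+\epsilon)$, and therefore

$$e_{j+1}\leq e_j+Cs(e_j+\epsilon).$$

There are $O(1/s)$ steps. The discrete Gronwall inequality gives $e_j\leq C\epsilon$, which closes the induction and proves the lemma. ∎

### B.5 Proof of Theorem 3.2

In the positive statements we may assume that $M$ is a polynomial with $M(0,\xi)=\xi$.

**1. The case $r\geq2$.** Here $k(0)=0$, so (3.2) does not hold. By linearity,

$$\Theta_t(\xi)=\Lambda\eta(t)\xi+\Theta_t^0(\xi),$$

where $\Theta^0$ is smooth and independent of $\Lambda$. The scalar function $\eta\not\equiv0$ solves a linear equation with constant coefficients and does not depend on $\bar x$. It has finitely many zeros in $[0,T]$.

Take $\bar x(t,\xi)=M(\psi(t),\xi)$. Here $\psi:[0,T]\to[0,T]$ is smooth, uniformly close to the identity, constant near each zero of $\eta$, and satisfies $\psi(0)=0$. Away from these zeros, $\Theta_t$ embeds $B$ when $\Lambda$ is large. Lemma B.4 applies.

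**2. Reformulation for $r=1$.** The equation for $\ell$ gives $k+\ell*k=1$ and $\ell(0)=-k'(0)$. Differentiating, we find for every $\gamma\in\mathbb R$ that

$$(\ell'-\gamma\ell)*k=-k'+(\gamma-\ell(0))k-\gamma .$$

By (T), condition (3.2) is therefore equivalent to

$$\ell'=\gamma\ell\quad\text{for some }\gamma\neq0. \tag{B.6}$$

**3. Tracking when (B.6) fails.** Suppose first that $\ell'$ and $\ell''$ are linearly dependent. Then $\ell''=\gamma\ell'$ for some $\gamma$, and we choose $\gamma=1$ if $\ell'\equiv0$. The function $\ell'-\gamma\ell$ is a nonzero constant, and

$$V_2-\gamma V_1=(\ell'-\gamma\ell)\,\xi .$$

Lemma B.4 applies with $\bar x=M$.

Otherwise, by analyticity, $\ell'$ and $\ell''$ are independent on every interval. For each $t>0$, the three functionals

$$\chi\mapsto\chi(t),\qquad \chi\mapsto(\ell'*\chi)(t),\qquad \chi\mapsto(\ell''*\chi)(t)$$

are then independent on smooth functions vanishing at $0$. Choose $\delta>0$ with $\|\partial_\xi M-I\|<\frac12$ on $[0,\delta]\times B$. By compactness, there are finitely many such functions $\chi_i$ whose triples of values span $\mathbb R^3$ for every $t\in[\delta,T]$. Put

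$$\bar x=M+\sum_i\chi_i(t)P_i\xi,\qquad P=(P_i),\quad P_i\in\mathbb R^{d\times d}.$$

For $t\geq\delta$, $\xi\neq\xi'$ and $v\neq0$, the affine maps

$$P\mapsto\Theta_t(\xi)-\Theta_t(\xi'),\qquad P\mapsto\partial_\xi\Theta_t(\xi)\,v$$

are both onto $\mathbb R^{3d}$. Their zero sets, in the variables $(t,\xi,\xi',P)$ and $(t,\xi,v,P)$, are thus manifolds of codimension $3d$. Since $3d>2d+1$, their projections to the space of $P$ have measure zero.

For a small $P$ outside these projections, $\Theta_t$ embeds $B$ for $t\geq\delta$. For $t\leq\delta$, the component $\bar x(t,\cdot)$ already does so. Lemma B.4 applies.

**4. The obstruction when (B.6) holds.** If $\ell\equiv0$, then $k$ is constant and Theorem 2.1 excludes tracking. Otherwise $\ell'$ never vanishes and $V_2=\gamma V_1$. The pair $(x,V_1)$ then solves a Lipschitz ODE in $\mathbb R^{2d}$. Hence, for every force, the continuous map

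$$\Phi_x(\xi)=\big(x(T,\xi),\,V_1[x](T,\xi)\big)$$

is injective. Also $\|\Phi_x-\Phi_M\|_\infty\leq C\|x-M\|_\infty$.

The functionals $\chi(T)$ and $(\ell'*\chi)(T)$ are independent. Every continuous map $\Omega\to\mathbb R^{2d}$ is therefore equal to $\Phi_M$ for a target of the form $\xi+\chi_1(t)g_1(\xi)+\chi_2(t)g_2(\xi)$, with $\chi_i(0)=0$.

Let $\Omega$ contain disjoint closed unit balls centred at $\xi_1$ and $\xi_2$. Choose $M$ so that

$$\Phi_M(\xi_1+p)=(p,0),\qquad \Phi_M(\xi_2+q)=(0,-q)\qquad(|p|,|q|\leq1).$$

If $\|\Phi_x-\Phi_M\|_\infty\leq\frac12$, then

$$\Phi_x(\xi_1+p)-\Phi_x(\xi_2+q)=(p,q)+e(p,q),\qquad |e|\leq1 .$$

By Brouwer's theorem this expression has a zero, which contradicts injectivity. So $M$ cannot be tracked. ∎

### B.6 End of the proof of Theorem 3.1

Constant kernels do not track, since tracking implies (U). Singular kernels were treated in Section B.1. For nonconstant analytic kernels that do not satisfy (3.2), extend the target continuously to $[0,T]$ with $M(0,\xi)=\xi$ and apply Theorem 3.2.

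There remains the case $r=1$ with $\ell'=\gamma\ell$ nowhere zero. We may assume that $M$ is smooth and equals $\xi$ for $t\leq\tau/2$. Choose a nonzero $\chi\in C_c^\infty((0,\tau/2))$ with $\chi\geq0$, and put

$$\bar x=M+\Lambda\chi(t)\xi .$$

For $t\leq\tau/2$, the map $\bar x(t,\cdot)$ is a dilation. For $t\geq\tau/2$,

$$V_1[\bar x]=V_1[M]-\Lambda(\ell'*\chi)\,\xi ,$$

and $\ell'*\chi$ is bounded away from zero. Thus $\Theta_t$ embeds $B$ at all times when $\Lambda$ is large. Lemma B.4 applies, and $\bar x=M$ on $[\tau,T]$. ∎
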